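\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\def\Sig{\mathcal{S}}
\def\V{\mathbf{V}}
\def\Aut{\mathcal{P}}
\def\err{\mathrm{err}}

\begin{document}

\title{Structural Balance in Switching Signed Networks: An Exact Criterion for Logarithmic Recurrence Times and Undecidability for Higher Powers of the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies opinion dynamics on a network that switches, with a dwell time, among $M\geq2$ signed digraphs whose union is strongly connected. If each digraph recurs within a bounded time, simultaneous structural balance is known to give bipartite consensus, and its absence to give stability. We ask for which families this law remains true for all switching signals whose recurrence time has a prescribed growth. For growth $O(\log t)$ we obtain a necessary and sufficient condition that involves only edges and signs, and we show that checking it is PSPACE-complete. The same condition is exact for growth $o(\log^{\gamma}t)$ when $1<\gamma\leq(M-1)/(M-2)$, and for unrestricted growth when $M=2$. In contrast, for every $\gamma>1$ the question for growth $o(\log^{\gamma}t)$ is undecidable for a suitable $M$, even if the agents, edges and signs are fixed and only rational weights vary. For three digraphs it is undecidable exactly when $\gamma>2$, and it is $\Sigma_2^0$-complete for unrestricted growth and rational dwell time. The hardness results also hold for ordinary consensus with nonnegative weights.
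\end{abstract}

\section{Introduction}

On a fixed, strongly connected signed network, structural balance determines whether opinions polarize or neutralize \cite{alt}. Meng, Meng and Hong \cite[Theorem 7]{mmh} extended this to networks that switch among finitely many signed digraphs. If the union is strongly connected and each digraph returns within a bounded time, then a simultaneously structurally balanced family reaches bipartite consensus, and every other family is stable. We call this conclusion the \emph{balance law}. Related results under uniform connectivity appear in \cite{pmc,liu}.

Much less is known when interactions recur but not uniformly. Exact conditions exist for reciprocal or cut-balanced interactions \cite{hen,pmc}. For directed interactions even ordinary consensus can fail \cite{mor}, and the gap between necessary and sufficient conditions is recorded as open in \cite{pmc,pt}. For finite sets of stochastic matrices, consensus under all switching sequences is decidable and NP-hard \cite{bo}. That problem requires each matrix to achieve consensus by itself, so it does not cover networks that are only jointly connected.

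In this paper, we determine how far a structural theory of finite switching families can reach. Consider all signals whose recurrence time at time $t$ has a given growth. The answer to the question whether the balance law holds for all of them is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Recurrence time & Validity of the balance law\\
\hline
bounded, or $o(\log t)$ & always valid (\cite{mmh}; Remark \ref{r:sub})\\
$O(\log t)$ & exact criterion, PSPACE-complete (Theorems \ref{t:relay}, \ref{t:pspace})\\
$o(\log^{\gamma}t)$, $\gamma>1$ & undecidable (Theorem \ref{t:und})\\
finite but unrestricted & $\Sigma_2^0$-complete (Theorem \ref{t:sigma})\\
\hline
\end{tabular}
\end{center}
The criterion is the absence of a \emph{relay}, a cycle of subfamilies that hand a pattern of opinions from one to the next. It stays exact up to an exponent $\gamma$ that depends on the number of digraphs. For three digraphs, undecidability begins immediately above that exponent.

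We use the separation of cooperations and antagonisms of \cite{mmh} together with ideas from probabilistic automata. Undecidability of the value-one problem and of its infinite-word counterpart is due to \cite{go,bbg}, and completeness at the second arithmetical level for the latter is due to \cite{csv}. The relations that define relays are instances of the iteration operation in \cite{fgko}, whose connection with convergence speeds is studied in \cite{fij}. The new ingredients are a sublinear bound on the logarithms of state transition probabilities, automata with complementary speed gaps, and a simulation of automata by only three Laplacian flows whose durations are chosen by the signal.

Section \ref{s:pre} gives preliminaries, and Section \ref{s:relay} proves the criterion. Section \ref{s:sim} develops the simulation, which is applied in Section \ref{s:hard}. Conclusions follow in Section \ref{s:con}. Two lemmas on automata are proved in the appendices.

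{\it Notations:} We write $\mathcal I_M=\{1,\ldots,M\}$ and $1_n=[1,\ldots,1]^{\mathrm T}$, and put $1/0=\infty$ and $1/\infty=0$. For a relation $F$ and a set $U$, let $UF=\{v:(u,v)\in F\text{ for some }u\in U\}$. Relations are composed from left to right. Positive constants $c$ and $C$ may change from line to line, and may depend on the family, the automaton and the dwell time.

\section{Preliminaries of Switching Signed Digraphs}\label{s:pre}

\subsection{Switching Topologies}

A \emph{family} consists of $M\geq2$ signed digraphs on $n\geq2$ agents, with adjacency matrices $\mathcal A_p=[a^p_{ij}]$ having zero diagonals. Throughout, the union of the digraphs is strongly connected. If $a^p_{ij}\neq0$, we say that $i$ \emph{listens to} $j$ in digraph $p$. The opinions obey
\begin{equation}\label{e:sys}
\dot x(t)=-L_{\sigma(t)}x(t),\qquad L_p=\mathrm{diag}(|\mathcal A_p|1_n)-\mathcal A_p,
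\end{equation}
where $\sigma:[0,\infty)\to\mathcal I_M$ is piecewise constant with a fixed dwell time $\tau>0$.

The family is \emph{simultaneously structurally balanced} (s.s.b.) if some $D=\mathrm{diag}(d_i)$ with $d_i=\pm1$ satisfies $D\mathcal A_pD=|\mathcal A_p|$ for all $p$. Otherwise it is \emph{simultaneously structurally unbalanced} (s.s.ub.). The balance law \emph{holds on} a class of signals if, for every signal in the class, every solution tends to a multiple of $D1_n$ in the s.s.b. case and to zero in the s.s.ub. case. For a \emph{conventional} family, meaning one with nonnegative weights, this is ordinary consensus.

The \emph{recurrence time} $T_\sigma(t)$ is the infimum of all $T$ such that every digraph is active somewhere in $[t,t+T]$. We consider the classes
\[
\begin{aligned}
\Sig_\infty&=\{\sigma:T_\sigma(t)<\infty\text{ for all }t\},\\
\Sig_\gamma&=\{\sigma:T_\sigma(t)=o(\log^\gamma t)\},\qquad 1\leq\gamma<\infty,\\
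\Sig_{\log}&=\{\sigma:T_\sigma(t)=O(\log t)\}.
\end{aligned}
\]
Thus $\Sig_1\subset\Sig_{\log}\subset\Sig_\gamma$ for $1<\gamma\leq\infty$. Assumption 1 of \cite{mmh} says that $T_\sigma$ is bounded.

\subsection{State Transition Matrices}

A \emph{schedule} is a finite list $w=(p_1,s_1)\cdots(p_k,s_k)$ of \emph{phases}, with $p_l\in\mathcal I_M$ and $s_l\geq\tau$. Its duration is $\sum_ls_l$. The matrix
\[
\Phi_w=e^{-L_{p_1}s_1}\cdots e^{-L_{p_k}s_k}
\]
is the state transition matrix of (\ref{e:sys}) when the phases are played from last to first. We always pass between signals and schedules with this reversal. A schedule is \emph{complete} if it uses every digraph. It is a \emph{round} if, in addition, some digraph occurs in exactly one phase.

By \cite[Theorems 1--3]{mmh}, $\Phi_w=\Phi_{\rm even}-\Phi_{\rm odd}$ for two nonnegative matrices whose sum is the state transition matrix for the weights $|a^p_{ij}|$. Moreover,
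\[
\Psi_w=\begin{bmatrix}\Phi_{\rm even}&\Phi_{\rm odd}\\ \Phi_{\rm odd}&\Phi_{\rm even}\end{bmatrix}
\]
is the state transition matrix of a conventional network on $\V=\{\pm1,\ldots,\pm n\}$, called the \emph{lift} (see also \cite{hen}). It propagates the vector with entries $\mathbf x_{\pm i}=\pm x_i$.

We read $\Psi_w(u,v)$ as the transition probability of a \emph{walker} that meets the phases from first to last. In digraph $p$, for $\varepsilon=\pm1$, it jumps from $\varepsilon i$ to $\varepsilon\,\mathrm{sign}(a^p_{ij})j$ at rate $|a^p_{ij}|$. Paths and reachability always refer to these jumps. Note that $\Psi_w(-u,-v)=\Psi_w(u,v)$.

In the s.s.b. case, the union of the lifted digraphs consists of two separate strongly connected components, $\V^+=\{d_ii:i\in\mathcal I_n\}$ and $-\V^+$. In the s.s.ub. case it is strongly connected. Indeed, the set reachable from any node contains $i$ or $-i$ for each $i$. If it never contains both, it defines a balancing $D$. If it contains both for one $i$, it is all of $\V$.

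A \emph{test pair} is a pair $(v,-v)$ in the s.s.ub. case, and a pair of distinct nodes of $\V^+$ in the s.s.b. case. Put
\[
\kappa(w)=\max_{(u,v)\text{ test pair}}\Big(1-\sum_{z\in\V}\min\{\Psi_w(u,z),\Psi_w(v,z)\}\Big).
\]
This equals $\|\Phi_w\|_\infty$ in the first case and the Dobrushin coefficient of the stochastic matrix $D\Phi_wD$ in the second. Hence $\kappa$ is submultiplicative and at most one. If it tends to zero along a signal, the balance law holds for that signal.

A \emph{faction} is a nonempty set $U\subset\V$ with $U\cap(-U)=\emptyset$. In the s.s.b. case we also require that $U$ meet both $\V^+$ and $-\V^+$. A faction assigns signs to some agents in a way that the balance law excludes in the limit.

\begin{lem}\label{l:path}
Let $w$ have duration $T$ and be a concatenation of $2n$ schedules, each using every digraph in $J\subseteq\mathcal I_M$. If $v$ is reachable from $u$ in the union of the lifted digraphs in $J$ (including $v=u$), then $\Psi_w(u,v)\geq e^{-CT}$.
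\end{lem}

\begin{IEEEproof}
Take a path from $u$ to $v$ of length $r<2n$. In the $l$th schedule choose a phase that contains the $l$th edge. Let $a$ be the least positive jump rate and $\Lambda$ the largest total rate. The probability of making exactly these jumps in these phases is at least $(a\tau)^re^{-\Lambda T}$. The prefactor can be absorbed because $T\geq\tau$.
\end{IEEEproof}

The next lemma reduces the balance law to estimates on finite schedules.

\begin{lem}\label{l:test}
The following statements hold.
\begin{enumerate}
\item Let $1\leq\gamma\leq\infty$. Suppose there is an $m$ such that every concatenation $w$ of $m$ rounds, of total duration $T$, satisfies $\kappa(w)\leq1-\exp(-CT^{1/\gamma})$. Then the balance law holds on $\Sig_\gamma$.
\item Let $U$ be a faction. Suppose that for each $\lambda\geq1$ some complete schedule $w$, of duration $T(\lambda)$, satisfies
\begin{equation}\label{e:keep}
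\sum_{v\in U}\Psi_w(u,v)\geq1-e^{-\lambda},\qquad\forall u\in U.
\end{equation}
Then the law fails on $\Sig_\infty$. It fails on $\Sig_\gamma$ if $T(\lambda)=o(\lambda^\gamma)$, and on $\Sig_{\log}$ if $T(\lambda)=O(\lambda)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
1) Cut the signal into rounds $[t_k,t_{k+1})$, ending each one with the first phase of its last missing digraph. For $\gamma=\infty$, the claim follows from submultiplicativity. Let $\gamma<\infty$. The final phase of the $k$th round starts at some $t'\leq t_k+T_\sigma(t_k)$ and ends by $t'+T_\sigma(t')$. Hence $t_{k+1}-t_k=o(\log^\gamma t_k)$, which gives $t_k=O(k^2)$. The $k$th group of $m$ rounds therefore has duration $o(\log^\gamma k)$ and coefficient at most $1-k^{-o(1)}$. The product of these coefficients is zero.

2) Play in succession the schedules for $\lambda_k=\log(8k^2)$, $k\geq1$. The $k$th starts no earlier than $(k-1)\tau$, and during it $T_\sigma\leq T(\lambda_k)+T(\lambda_{k+1})$. Thus the signal lies in the stated class. Start with $\mathbf x=1$ on $U$, $\mathbf x=-1$ on $-U$, and zero elsewhere. Since $\sum_ke^{-\lambda_k}<1/4$, we have $\mathbf x\geq1/2$ on $U$ at the end of every schedule. This excludes the limit zero. In the s.s.b. case it also excludes opposite limits on $\V^+$ and $-\V^+$.
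\end{IEEEproof}

\begin{rem}\label{r:sub}
Lemma \ref{l:path} with $J=\mathcal I_M$ and Lemma \ref{l:test} with $\gamma=1$ show that the balance law always holds on $\Sig_1$. This is a routine extension of the uniform theory. Beyond $\Sig_1$, the estimate $e^{-CT}$ is no longer sufficient.
\end{rem}

\section{An Exact Criterion for Logarithmic Recurrence Times}\label{s:relay}

For nonempty $J\subseteq\mathcal I_M$, consider the union of the lifted digraphs in $J$. A \emph{closed class} is a strongly connected component of this union that the walker cannot leave. Define
\[
F_J=\{(u,v):v\text{ is reachable from }u\text{ in this union and lies in a closed class}\}.
\]
Every node has an image under $F_J$, and $(u,v)\in F_J$ implies $(-u,-v)\in F_J$. A \emph{relay} consists of a faction $U$ and sets $J_1,\ldots,J_r$ such that
\begin{equation}\label{e:relay}
J_1\cup\cdots\cup J_r=\mathcal I_M,\qquad UF_{J_1}\cdots F_{J_r}\subseteq U.
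\end{equation}
Its existence depends only on edges and signs.

For example, let $n=M=2$, and let the only nonzero weights be $a^1_{12}=1$ and $a^2_{21}=-1$. Alternating $F_{\{1\}}$ and $F_{\{2\}}$ takes $\{1\}$ to $\{2\}$, $\{-1\}$, $\{-2\}$ and back to $\{1\}$. This is a relay.

The key estimate shows that every schedule follows some product of the relations $F_J$ with a probability that is only subexponentially small.

\begin{lem}\label{l:cost}
Let $w$ have duration $T$ and use exactly the digraphs in $J$, where $1\leq|J|\leq k\leq M$. There are sets $J_1,\ldots,J_r$ with union $J$ such that
\[
\Psi_w(u,v)\geq\exp\big(-CT^{1-1/k}\big),\qquad\forall(u,v)\in F_{J_1}\cdots F_{J_r},
\]
where $C$ does not depend on $w$.
\end{lem}

\begin{IEEEproof}
Say that a relation has \emph{price} at most $P$ for $w$ if $\Psi_w\geq e^{-P}$ on that relation. Prices add when schedules are concatenated and relations are composed.

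We use induction on $k$. For $k=1$ and $(u,v)\in F_J$, the entry $\Psi_w(u,v)$ is a positive continuous function of $T\in[\tau,\infty)$ with a positive limit. Hence $F_J$ has bounded price.

Let $k\geq2$. Since $T\geq\tau$, we may assume $|J|=k$. Cut $w$ greedily into shortest pieces that use all of $J$, followed by a possibly empty remainder. Separating the last phase of a piece splits it into two schedules, each with fewer than $k$ digraphs. Group the pieces into consecutive blocks of $2n$, leaving fewer than $2n$ pieces over. Put $b=\lceil T^{1/k}\rceil$ and $\alpha=1-1/(k-1)$.

Consider a portion of $w$ made of $O(b)$ pieces and possibly the remainder. By induction and concavity, it has a product relation of price
\begin{equation}\label{e:ends}
O(b^{1-\alpha}T^\alpha)=O(T^{1-1/k}).
\end{equation}
This finishes the proof if there are fewer than $2b$ blocks.

Otherwise choose one of the first $b$ blocks and one of the last $b$ blocks, each of duration at most $T/b$. Let $w'$ run from the start of the first chosen block to the end of the second. Fix $(u,v)\in F_J$. By Lemma \ref{l:path}, the first block takes $u$ to $v$ with probability at least $e^{-CT/b}$. The walker then stays in the closed class of $v$ with probability one. From anywhere in that class, the second block takes it to $v$ with probability at least $e^{-CT/b}$. Thus $F_J$ has price $O(T/b)=O(T^{1-1/k})$ for $w'$. Apply (\ref{e:ends}) to the portions before and after $w'$, and compose the relations.
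\end{IEEEproof}

\begin{thm}\label{t:relay}
Consider a family of $M\geq2$ signed digraphs with strongly connected union, and any dwell time $\tau>0$. Let $1<\gamma\leq\gamma_M$, where $\gamma_M=(M-1)/(M-2)$ and $\gamma_2=\infty$. The following are equivalent:
\begin{enumerate}
\item the family has no relay;
\item the balance law holds on $\Sig_\gamma$;
\item the balance law holds on $\Sig_{\log}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
1)$\Rightarrow$2). Let $w=w_1\cdots w_m$ consist of $m=3^n$ rounds, with total duration $T$. Each round splits into at most three schedules that use at most $M-1$ digraphs each. By Lemma \ref{l:cost}, $w_l$ has a relation $F^{(l)}$ of price $O(T^{1/\gamma_M})$. This relation is a product of relations $F_J$ whose index sets cover $\mathcal I_M$.

Fix a test pair $(u,v)$. The set $U_0=\{u,-v\}$ is a faction. Put $U_l=U_{l-1}F^{(l)}$. These sets are nonempty, and in the s.s.b. case they meet both components of the lift. There are fewer than $3^n$ factions. If all the $U_l$ were factions, two would coincide and give a relay. Hence some $U_l$ contains two opposite nodes. By symmetry of the relations, $U_m$ then contains two opposite nodes $z$ and $-z$.

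We may name them so that $F^{(1)}\cdots F^{(m)}$ contains $(u,z)$ and $(-v,-z)$. In the s.s.ub. case this holds because $u=-v$. In the s.s.b. case we take $z\in\V^+$. Consequently, $\Psi_w(u,z)$ and $\Psi_w(v,z)$ are both at least $\exp(-CT^{1/\gamma_M})$. Lemma \ref{l:test} gives the law on $\Sig_{\gamma_M}\supseteq\Sig_\gamma$.

2)$\Rightarrow$3) follows from $\Sig_{\log}\subset\Sig_\gamma$.

3)$\Rightarrow$1). Suppose that (\ref{e:relay}) holds. For a set $J$, cycle through its digraphs with phases of length $\tau$. By Lemma \ref{l:path}, every $2n$ cycles put the walker in a closed class with probability at least $c$, wherever it starts. After $N$ cycles, a walker started at $u$ is therefore in $\{u\}F_J$, except with probability $Ce^{-cN}$. Doing this for $J_1,\ldots,J_r$ with $N=O(\lambda)$ gives (\ref{e:keep}) with duration $O(\lambda)$. By Lemma \ref{l:test}, the law fails on $\Sig_{\log}$.
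\end{IEEEproof}

\begin{rem}
For two digraphs, Theorem \ref{t:relay} settles the problem with no bound on the recurrence times. For every $M$, the answer in the stated range is independent of the dwell time and of the magnitudes of the weights.
\end{rem}

\section{Simulation of Probabilistic Automata by Laplacian Flows}\label{s:sim}

An \emph{automaton} $\Aut$ has a finite state set $Q$, an initial distribution $\iota$, a stochastic matrix $B_{\mathsf x}$ for each letter $\mathsf x$ of a finite alphabet $\Sigma$, and a vector $f\in[0,1]^Q$. All entries are rational. Its \emph{test} accepts in state $q$ with probability $f(q)$. The error of a word $\omega=\mathsf x_1\cdots\mathsf x_\ell$ is
\[
\err(\omega)=1-\iota B_{\mathsf x_1}\cdots B_{\mathsf x_\ell}f.
\]
The \emph{pattern} of $\Aut$ consists of $Q$, $\Sigma$ and the positions of the zeros in $\iota$, $B_{\mathsf x}$, $f$ and $1-f$. For $0\leq\alpha<1$, we call $\Aut$ \emph{$\alpha$-slow} if
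\[
\err(\omega)\geq\exp\big(-C(1+|\omega|)^\alpha\big)\qquad\text{for all words }\omega.
\]

A flow of finite duration cannot force a jump, so we allow letters to be lost. A \emph{program} is a finite list of instructions $(\mathsf x,k)$, where $k$ is a positive integer. Its \emph{cost} is the sum of the numbers $k$. In an execution, each letter is either applied once or skipped. Skipping may depend on the past and on auxiliary randomness, but the conditional probability of skipping $(\mathsf x,k)$ is at most $e^{-k}$. Transitions and tests use fresh randomness. The error of a program is the supremum, over executions, of the probability that the final test rejects. Let $h(\lambda)\leq\infty$ be the least cost of a program with error at most $e^{-\lambda}$.

\begin{lem}\label{l:sim}
Let the empty word have positive error in $\Aut$. One can construct in polynomial time two s.s.ub. families with rational weights and strongly connected unions: family I with $|\Sigma|+2$ digraphs, and family II with three. Their agents, edges and signs depend only on the pattern of $\Aut$. For every $\tau>0$:
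\begin{enumerate}
\item If $\Aut$ is $\alpha$-slow, the balance law holds on $\Sig_{1/\alpha}$ for I and on $\Sig_{1+1/\alpha}$ for II.
\item If $h$ is finite everywhere, both families satisfy the hypothesis of Lemma \ref{l:test}, part 2. With $h_*=h(\lambda+2)$, the durations are $O(\lambda+h_*)$ for I and $O(h_*(\lambda+\log h_*))$ for II, as $\lambda\to\infty$.
\item For either family and any $\sigma\in\Sig_\infty$, the lift reaches consensus from all initial states if and only if all solutions of (\ref{e:sys}) tend to zero.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
\emph{Channels.} A channel has finitely many positions, including an initial position $\xi_0$. In each digraph $p<M$, a position has at most one move. A move has rate one, leads to a different position, and may emit a letter.

Channel I has the positions \emph{idle}, which is initial, and \emph{armed}. Digraph 1 moves idle to armed. Each letter has its own digraph, which moves armed to idle and emits that letter. This uses $g=|\Sigma|+1$ digraphs.

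Channel II uses two digraphs. A position consists of a place in $\{X,Y,Z\}$, a counter in $\{0,\ldots,g+1\}$, and a position of channel I. Initially these are $X$, $g+1$ and idle. The moves are
\[
\begin{array}{lll}
\text{digraph 1:}& Y\to X\text{, receiving bit }1;& Z\to X;\\
\text{digraph 2:}& X\to Y;& Y\to Z\text{, receiving bit }0.
\end{array}
\]
Bit 0 increases the counter by one, up to the cap $g+1$. Bit 1 resets it to zero, with the following effect according to its previous value $j$.
\begin{itemize}
\item If $1\leq j\leq g$, the move of digraph $j$ of channel I is performed, when available.
\item If $j=0$, a new letter $\dagger$ is emitted. It sends $\Aut$ to a new absorbing state with $f=0$.
\item If $j=g+1$, nothing else happens.
\end{itemize}

\emph{The network.} Given a channel, take the agents $(\xi,q)$, with $\xi$ a position and $q$ a state, and two further agents $o$ and $\bar o$.
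\begin{itemize}
\item For a move $\xi\to\xi'$ of digraph $p<M$ that emits $\mathsf x$, agent $(\xi,q)$ listens to $(\xi',q')$ with weight $B_{\mathsf x}(q,q')$. If nothing is emitted, the identity matrix is used.
\item In digraph 1, agent $o$ listens to $(\xi_0,q)$ with weight $\iota(q)$.
\item In digraph $M$, all agents other than $o$ listen to $o$ with weight 1. Also, $(\xi,q)$ listens to $\bar o$ with weight $-(1-f(q))$.
\end{itemize}
Keep only the agents reachable from $o$. The union is then strongly connected. Some $q$ has $\iota(q)>0$ and $f(q)<1$, so $o\to(\xi_0,q)\to\bar o\to o$ is a negative cycle. Hence the family is s.s.ub.

From the time the walker leaves $\pm o$ until the next phase of digraph $M$, its sign is constant. Its position evolves autonomously, because every move has total rate one for every $q$. Given the history of positions, $q$ is distributed as the state of $\Aut$ after the emitted word.

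\emph{Proof of 1).} Take three consecutive rounds, of total duration $T$. Select a phase of digraph $M$ in the first round, then the next phase of digraph 1, and then the next phase of digraph $M$. All three occur within these rounds.

From any starting node, the walker ends the first selected phase at $\varepsilon o$ with probability at least $c$, for some sign $\varepsilon$. It waits there until the second selected phase, and leaves during that phase with probability at least $1-e^{-\tau}$. Condition on this, and let $\omega$ be the word emitted before the third selected phase. The walker ends that phase at $\varepsilon o$ with probability at least $c$. It ends it at $-\varepsilon o$, by way of $\bar o$, with probability at least $c\,\mathbb E\,\err(\omega)$. Later phases cannot increase $\kappa$, so the three rounds satisfy
\begin{equation}\label{e:sound}
\kappa\leq1-c\,\mathbb E\,\err(\omega).
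\end{equation}

Channel I emits at most one letter per phase. Thus $|\omega|\leq T/\tau$ and $\mathbb E\,\err(\omega)\geq\exp(-CT^\alpha)$.

For channel II, merge adjacent phases of the same digraph. Let $m$ be the number of alternating phases from the second selected phase up to the third. At most one bit is received per phase, so
\[
\mathbb E\,\err(\omega)\geq\exp\big(-C(1+m)^\alpha\big).
\]
If $m\geq12$, there are also five consecutive full phases, with digraphs $1,2,1,2,1$, of total duration $O(T/m)$. A phase of digraph 1 ends at $X$ with probability at least $1-e^{-\tau}$. A phase of digraph 2 of length $s$ takes $X$ to $Y$ with probability $se^{-s}$. Hence, with probability at least $ce^{-CT/m}$, these five phases end at $X,Y,X,Y,X$. Two consecutive ones are then received and $\dagger$ is emitted, so the error is one. Use the first bound when $m\leq\max\{12,T^{1/(1+\alpha)}\}$ and the second otherwise. This gives
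\[
\mathbb E\,\err(\omega)\geq\exp\big(-CT^{\alpha/(1+\alpha)}\big).
\]
For both channels, (\ref{e:sound}) and Lemma \ref{l:test} prove the claim.

\emph{Proof of 2).} In channel I, implement $(\mathsf x,k)$ by running digraph 1 and then the digraph of $\mathsf x$, each for time $k+1+\tau$. The letter is emitted at most once. From either position, it is missed with probability at most $2e^{-k-1}\leq e^{-k}$.

In channel II, \emph{send 0} by running digraph 2 and then digraph 1, each for a long time $S$. \emph{Send 1} in the same way, but run digraph 2 only for time $\tau$. In the limit $S\to\infty$, every transmission starts and ends at $X$, and a sent 0 is received correctly. A sent 1 is received as 1 with probability $\tau e^{-\tau}$, and otherwise as 0 or not at all.

In this limit, for $1\leq j\leq g$, the string $1\,0^j\,1\,0^{g+1}$ starts and ends with the counter at $g+1$. If both ones are received, it triggers digraph $j$ of channel I. Otherwise it has no effect. Thus $O(k)$ copies of the arming string, followed by $O(k)$ copies of the string for $\mathsf x$, implement $(\mathsf x,k)$. For finite $S$, each transmission differs from this limit with probability at most $(2+S)e^{-S}$. A program of cost $h_*$ needs $O(h_*)$ transmissions, so a choice $S=O(\lambda+\log h_*)$ makes the total discrepancy at most $e^{-\lambda-2}$.

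Now take $U=\{+o\}$. First run every digraph other than 1 for time $\tau$, which leaves the walker at $+o$. Then run digraph 1 for time $\lambda+2+\tau$, implement a program of cost $h_*$ and error at most $e^{-\lambda-2}$, and run digraph $M$ for time $\lambda+2+\tau$. In this last phase, the first jump from $(\xi,q)$ goes to $+o$ with probability $1/(2-f(q))\geq f(q)$. The walker therefore ends at $+o$ except with probability at most $4e^{-\lambda-2}<e^{-\lambda}$.

\emph{Proof of 3).} For the unsigned weights $|a^p_{ij}|$, every phase of digraph $M$ has Dobrushin coefficient at most $1-c$, since all other agents listen to $o$. Thus $\Phi_{\rm even}+\Phi_{\rm odd}$ converges to a matrix with equal rows. It follows that $\Psi$ does so if and only if $\Phi_{\rm even}-\Phi_{\rm odd}\to0$.
\end{IEEEproof}

\section{Complexity and Undecidability of the Balance Law}\label{s:hard}

In this section, the input is a family with rational weights and strongly connected union. We prove each hardness statement for s.s.ub. families. Passing to the lift and using part 3 of Lemma \ref{l:sim} then proves it for conventional families.

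\begin{thm}\label{t:pspace}
For every $\tau>0$, deciding whether the balance law holds on $\Sig_{\log}$ is PSPACE-complete. This remains true for $M=4$, both for s.s.ub. and for conventional families.
\end{thm}

\begin{IEEEproof}
To find a relay, guess $U$ and then guess the sets $J_l$ one at a time. Only $U$, its current image and the union of the sets $J_l$ need to be stored. Theorem \ref{t:relay} and Savitch's theorem give membership in PSPACE.

It is PSPACE-complete to decide whether given deterministic automata over a binary alphabet accept a common word \cite{koz}. We may assume that the empty word is not common to all. Given $r$ such automata, let $\Aut$ choose one uniformly and run it. If there is no common word, every error is at least $1/r$, so $\Aut$ is $0$-slow. If there is a common word of length $\ell$, giving each of its letters $k=\lceil\lambda+\log\ell\rceil$ shows that $h(\lambda)=O(\lambda)$. By Lemmas \ref{l:test} and \ref{l:sim}, family I obeys the law on $\Sig_{\log}$ exactly in the first case.
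\end{IEEEproof}

Let $W_e$ be the set of nonnegative integers on which the $e$th Turing machine halts. The property $W_e=\emptyset$ is undecidable, and finiteness of $W_e$ is $\Sigma^0_2$-complete \cite{soa}. Here $\Sigma^0_2$ is the class of properties of the form $\exists i\,\forall j\,R(e,i,j)$ with $R$ decidable. In each of the next two lemmas, the automata are computable from $e$, have one common pattern, and give positive error to the empty word.

\begin{lem}\label{l:gap}
For every real $\gamma>1$ there are automata $\Aut_e$ with at most $M_0+2/(\gamma-1)$ letters, where $M_0$ is an absolute constant, with the following property. If $W_e=\emptyset$, then $\Aut_e$ is $(1/\gamma)$-slow. Otherwise $h(\lambda)=o(\lambda^\gamma)$.
\end{lem}

\begin{IEEEproof}
See Appendix \ref{a:gap}.
\end{IEEEproof}

\begin{lem}\label{l:inf}
There are automata $\Aut'_e$ that are $0$-slow if $W_e$ is finite, and have $h(\lambda)<\infty$ for all $\lambda$ if $W_e$ is infinite.
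\end{lem}

\begin{IEEEproof}
See Appendix \ref{a:inf}.
\end{IEEEproof}

\begin{thm}\label{t:und}
Let $\tau>0$ and $1<\gamma<\infty$. There are fixed numbers $n$ and $M\leq M_0+2+2/(\gamma-1)$, and fixed edges and signs, for which it is undecidable from the rational weights whether the balance law holds on $\Sig_\gamma$. If $\gamma>2$, one can take $M=3$. Both statements hold for s.s.ub. families and for conventional families, with strongly connected unions.
\end{thm}

\begin{IEEEproof}
Take family I for the automaton $\Aut_e$ of Lemma \ref{l:gap}. If $W_e=\emptyset$, Lemma \ref{l:sim} shows that the law holds on $\Sig_\gamma$. Otherwise (\ref{e:keep}) holds with duration $o(\lambda^\gamma)$, and the law fails by Lemma \ref{l:test}.

For $\gamma>2$, apply Lemma \ref{l:gap} with $\gamma-1$ and take family II. If $W_e=\emptyset$, the law holds on $\Sig_{1+(\gamma-1)}=\Sig_\gamma$. Otherwise $h_*=o(\lambda^{\gamma-1})$, and the duration is again $o(\lambda^\gamma)$.

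In both constructions, only the magnitudes of the weights depend on $e$.
\end{IEEEproof}

\begin{rem}
For three digraphs, Theorems \ref{t:relay} and \ref{t:und} match exactly: the problem on $\Sig_\gamma$ is decidable for $\gamma\leq2$ and undecidable for $\gamma>2$. As $\gamma\downarrow1$, they show that the least number of digraphs needed for undecidability has order $1/(\gamma-1)$. Theorem \ref{t:und} also rules out any criterion in terms of edges and signs alone, computable or not, since one fixed choice of edges and signs admits both answers.
\end{rem}

\begin{thm}\label{t:sigma}
For every rational $\tau>0$, the property that the balance law holds on $\Sig_\infty$ is $\Sigma_2^0$-complete. This remains true for three digraphs with fixed agents, edges and signs, both for s.s.ub. and for conventional families.
\end{thm}

\begin{IEEEproof}
By Lemmas \ref{l:test}, \ref{l:sim} and \ref{l:inf}, family II for $\Aut'_e$ obeys the law on $\Sig_\infty$ exactly when $W_e$ is finite. This proves hardness.

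For membership, let $\mathcal N$ be $\{0\}$ in the s.s.ub. case and the span of $D1_n$ in the s.s.b. case. Let $\|x\|_*$ be the distance from $x$ to $\mathcal N$ in the maximum norm. Every $\Phi_w$ fixes $\mathcal N$ pointwise and is nonexpansive in that norm. Hence $\|x(t)\|_*$ is nonincreasing, and it tends to zero exactly when $x(t)$ converges to a point of $\mathcal N$. We claim that the law fails if and only if
\begin{equation}\label{e:pi2}
\forall\epsilon>0\ \ \exists\,x\text{ and a complete schedule }w:\quad\|\Phi_wx-x\|_*<\epsilon\|x\|_*.
\end{equation}

If the law fails, some bounded solution has $\|x(t)\|_*$ bounded away from zero. Its values at the ends of rounds have an accumulation point, which gives (\ref{e:pi2}). Conversely, assume (\ref{e:pi2}). Compactness modulo $\mathcal N$ gives one $x$ with $\|x\|_*=1$ and complete schedules $w_k$ with $\sum_k\|\Phi_{w_k}x-x\|_*\leq1/2$. Playing them in succession from $x$ keeps $\|x(t)\|_*\geq1/2$.

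In (\ref{e:pi2}), the number $\epsilon$, the vector $x$ and all durations can be taken rational. When the strict inequality holds, a finite computation verifies it. Thus failure is a $\Pi_2^0$ property, and validity is a $\Sigma_2^0$ property.
\end{IEEEproof}

\section{Conclusions and Remarks}\label{s:con}

For finite families with a dwell time and strongly connected union, the absence of relays is necessary and sufficient for the balance law under logarithmic recurrence times. At any higher power of the logarithm, no algorithm and no condition on edges and signs can treat all families. Without a growth bound, two digraphs still admit the relay criterion, whereas three already give a problem harder than the halting problem. For instance, Lemmas \ref{l:sim} and \ref{l:inf} yield three conventional digraphs that reach consensus under every signal in $\Sig_\infty$ if and only if there are only finitely many twin primes.

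These results concern guarantees over classes of signals. They leave room for criteria for an individual signal or for restricted families, such as cut-balanced ones. We have not minimized the number of agents in the undecidable instances. For $M\geq4$, the exact exponent at which undecidability begins remains open.

\appendices

\section{Proof of Lemma \ref{l:gap}}\label{a:gap}

In each construction below, the added letters are new, and a letter fixes every state on which its action is not specified.

\emph{Step 1: encoding a polynomial.} This step uses a standard method \cite{tur,bhh}. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}, there is an integer polynomial $H(e,y_0,\ldots,y_m)$ such that $y_0\in W_e$ exactly when $H=0$ for some nonnegative integers $y_1,\ldots,y_m$. Write
\[
1-2H(e,y)^2=\sum_\mu g_\mu(e)y^\mu,
\]
where $\mu$ runs over all multi-indices up to a fixed total degree.

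Use letters $\mathsf x_0,\ldots,\mathsf x_m$, and let $y(\omega)$ count their occurrences in $\omega$. By the binomial theorem, appending $\mathsf x_i$ multiplies the row vector $(y(\omega)^\mu)_\mu$ by a nonnegative integer matrix $N_i$. Choose an integer $K$ larger than all row sums of these matrices.

The states are the indices $\mu$ and one absorbing state. Start at $\mu=0$, use the transitions $N_i/K$, and send the missing probability to the absorbing state. Put $f=1/2$ there, and put $f(\mu)=1/2+\theta g_\mu(e)$ with $\theta=1/(4\max_\mu|g_\mu(e)|)\leq1/4$. The probability of state $\mu$ after $\omega$ is $K^{-|\omega|}y(\omega)^\mu$. Hence the acceptance probability is
\begin{equation}\label{e:base}
p(\omega)=\tfrac12+\theta K^{-|\omega|}\big(1-2H(e,y(\omega))^2\big).
\end{equation}
Some word has $p(\omega)>1/2$ exactly when $W_e\neq\emptyset$. Since $1/4\leq f\leq3/4$, the pattern does not depend on $e$.

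\emph{Step 2: amplification.} We use a competition between rare events, as in \cite{cl,bbg,go}, and iterate it to control the cost. Given $\Aut$, define $\Aut^+$ with states $(q,a,b)$, where $a$ and $b$ are bits, and two absorbing states $\top$ and $\bot$. Only $\top$ is accepted. Initially $q$ has law $\iota$ and $a=b=1$. The old letters act on $q$, and there are two new letters.
\begin{itemize}
\item Letter $\mathsf c$ runs the test of $\Aut$ and sets $b=0$ if it rejects. It independently sets $a=0$ with probability $1/2$, and redraws $q$ from $\iota$.
\item Letter $\mathsf r$ leads to $\bot$ if $a=1$, and to $\top$ if $(a,b)=(0,1)$. Otherwise it restarts from the initial distribution.
\end{itemize}
A \emph{trial} is a portion of a word that starts at the beginning or just after an $\mathsf r$, and ends with the next $\mathsf r$.

Suppose that $\Aut$ accepts every word with probability at most $1/2$. From a restart, a trial with $N$ letters $\mathsf c$ leads to $\bot$ with probability $2^{-N}$, and to $\top$ with probability at most $2^{-N}$. Therefore $\Aut^+$ also accepts every word with probability at most $1/2$.

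In the other direction, let $\pi$ be a program for $\Aut$ with error at most $\epsilon$. Consider the program
\[
\Big(\big(\pi\,(\mathsf c,k)\big)^N(\mathsf r,k')\Big)^R,
\]
and put $p_1=1-\epsilon-e^{-k}$ and $p_2=1/2+e^{-k}$. In a trial that begins with a restart, the bit $b$ stays equal to one with probability at least $p_1^N$. The bit $a$ does so with probability at most $p_2^N$. The error is thus at most
\[
Re^{-k'}+Rp_2^N+(1-p_1^N)^R.
\]
Take $R=\lceil(\lambda+2)p_1^{-N}\rceil$ and $k'=\lceil\lambda+2+\log R\rceil$. The error is then at most $e^{-\lambda}$ provided that $Rp_2^N\leq e^{-\lambda-2}$. We meet this condition in two ways, writing $h^+$ for the cost function of $\Aut^+$.

If some word is accepted with probability above $1/2$, we can fix $\pi$ and $k$ with $p_1>p_2$. Then $N=O(\lambda)$ suffices, and
\begin{equation}\label{e:amp1}
h^+(\lambda)\leq e^{O(\lambda)}.
\end{equation}
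If $h$ is finite everywhere, take $N=\lceil C\lambda\rceil$ with $C$ large, $\epsilon=1/(8N)$ and $k=\lceil\log(8N)\rceil$. Then $p_1^N\geq3/4$, $p_2\leq5/8$ and $R=O(\lambda)$. Hence
\begin{equation}\label{e:amp2}
h^+(\lambda)=O\big(\lambda^2[h(\log(C\lambda))+\log(C\lambda)]\big).
\end{equation}

Apply the construction three times to the automaton of Step 1. If $W_e=\emptyset$, the result is $0$-slow. Otherwise, (\ref{e:amp1}) and two uses of (\ref{e:amp2}) give the successive cost bounds $e^{O(\lambda)}$, $\lambda^{O(1)}$ and $\lambda^2(\log\lambda)^{O(1)}$. The last is $O(\lambda^\beta)$ for every $\beta>2$.

\emph{Step 3: moving the gap toward exponent one.} Given $\Aut$, define $\Aut^\circ$ by adding states $s_0$, $s_1$ and $\bot$. Exactly $s_0$ and $s_1$ are accepted. Start at $s_0$ with probability $1/2$, and according to $\iota$ otherwise. There are two new letters.
\begin{itemize}
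\item In an old state, $\mathsf r$ runs the test of $\Aut$. It leads to $s_0$ on acceptance and redraws the state from $\iota$ on rejection. It also sends $s_0$ to $s_1$, and $s_1$ to $\bot$.
\item Letter $\mathsf d$ sends $s_1$ to $s_0$ with probability $1/2$.
\end{itemize}
Rejected runs can thus try again, but frequent attempts endanger the accepted runs. We prove two properties.

(a) \emph{If $\Aut$ is $\alpha$-slow, then $\Aut^\circ$ is $1/(2-\alpha)$-slow.} Take a word of length $\ell\geq1$ with $R$ letters $\mathsf r$. By concavity, the probability of starting in the old states and failing all $R$ tests is at least $\frac12\exp(-CR^{1-\alpha}\ell^\alpha)$. If $R\geq2$, some two consecutive letters $\mathsf r$ have at most $\ell/(R-1)$ letters between them. A run started at $s_0$ is in $\{s_1,\bot\}$ after the first of the two. Hence the error is also at least $\frac12\,2^{-\ell/(R-1)}$. Use the first bound if $R\leq1+\ell^{(1-\alpha)/(2-\alpha)}$ and the second otherwise. Both give an error of at least $\exp(-C\ell^{1/(2-\alpha)})$. The empty word has error $1/2$.

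(b) \emph{If $h(\lambda)=O(\lambda^\beta)$ with $\beta\geq1$, then $\Aut^\circ$ has cost function $O(\lambda^{2-1/\beta})$.} Put $A=\lambda^{1/\beta}$. Choose a program $\pi$ for $\Aut$ with error at most $e^{-A-2}$ and cost $O(\lambda)$. Let $\rho$ be the instruction $(\mathsf r,\lceil A+2\rceil)$ followed by $\lceil C\lambda\rceil$ copies of $(\mathsf d,1)$. Run $(\rho\pi\rho)^R$ with $R=\lceil(\lambda+1)/A\rceil$.

From any old state, one copy of $\rho\pi\rho$ leaves the old states except with probability at most $3e^{-A-2}\leq e^{-A}$. The run therefore ends in an old state with probability at most $e^{-\lambda-1}$. Each instruction $(\mathsf d,1)$ takes $s_1$ to $s_0$ with probability at least $1/4$. So $\bot$ is reached with probability at most $2R(3/4)^{C\lambda}$, which is at most $e^{-\lambda-1}$ for large $C$. The cost is $O(R\lambda)=O(\lambda^{2-1/\beta})$.

\emph{Step 4: choice of the exponent.} Let $j=\lfloor1/(\gamma-1)\rfloor$, so that
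\[
\frac{j}{j+1}\leq\frac1\gamma,\qquad\frac{j+2}{j+1}<\gamma.
\]
Apply Step 3 exactly $j$ times to the result of Step 2. This adds $2j$ letters. If $W_e=\emptyset$, property (a) shows that the result is $j/(j+1)$-slow, and hence $(1/\gamma)$-slow. Otherwise, property (b) gives $h(\lambda)=O(\lambda^\beta)$ for every $\beta>(j+2)/(j+1)$, and hence $h(\lambda)=o(\lambda^\gamma)$. Each construction is effective, gives positive error to the empty word, and has a pattern determined by the pattern of its input. This proves the lemma.

\section{Proof of Lemma \ref{l:inf}}\label{a:inf}

Start from $\Aut^+$, where $\Aut$ is the automaton of (\ref{e:base}), and add two bits called the \emph{fuse} and the \emph{alarm}. The fuse is set to one whenever $q$ is drawn from $\iota$. Independently of the other transitions, it survives each letter $\mathsf x_0$ with probability $1/(2K)$ and each other letter $\mathsf x_i$ with probability $1/K$. Letter $\mathsf c$ raises the alarm if it finds the fuse equal to one. When the alarm is raised, $\mathsf r$ leads to $\bot$ in place of $\top$. The alarm is off initially and after each restart. This defines $\Aut'_e$, whose pattern is independent of $e$.

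Consider a trial $\omega_1\mathsf c\cdots\omega_N\mathsf c\,\omega'\mathsf r$, and put
\[
\epsilon_l=K^{-|\omega_l|},\qquad
s=(1-2^{-N})\prod_{l=1}^Np(\omega_l),\qquad
\eta=1-\prod_{l=1}^N\big(1-\epsilon_l2^{-y_0(\omega_l)}\big).
\]
From a restart, the trial reaches $\top$ and $\bot$ with probabilities
\[
P_\top=s(1-\eta),\qquad P_\bot=2^{-N}+s\eta.
\]

Suppose that $W_e\subseteq\{0,\ldots,k_0\}$. Let $E$ be the sum of $\epsilon_l$ over those $l$ with $H(e,y(\omega_l))=0$. By (\ref{e:base}), $s\leq2^{-N}\exp(E)$. Also $\eta\geq1-\exp(-2^{-k_0}E)$. Therefore
\[
P_\bot\geq\big[\exp(-E)+1-\exp(-2^{-k_0}E)\big]P_\top\geq cP_\top,
\]
where $c>0$ depends only on $k_0$. Summing over trials shows that every word is accepted with probability at most $1/(1+c)$. Thus $\Aut'_e$ is $0$-slow.

Suppose instead that $W_e$ is infinite. For a large $k\in W_e$, choose $\omega$ with $y_0(\omega)=k$ and $H(e,y(\omega))=0$. Put $\epsilon=K^{-|\omega|}$ and $N=\lceil k/\epsilon\rceil$. The trial $(\omega\mathsf c)^N\mathsf r$ satisfies
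\[
2^Ns\geq\tfrac12(1+2\theta\epsilon)^{k/\epsilon}\geq\tfrac12(1+2\theta)^k,\qquad
\eta\leq(k+1)2^{-k}.
\]
Hence $P_\bot/P_\top\to0$ as $k\to\infty$ in $W_e$. Repeating such a trial sufficiently often gives words of arbitrarily small error. Assigning sufficiently large costs to their letters gives programs of arbitrarily small error, so $h$ is finite everywhere.

\end{document}
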